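# BALANCED REPLICATION WITH NONNEGATIVE WEIGHTS FOR QUADRATIC VARIANCE ESTIMATORS DOMINATED BY THE WITH-REPLACEMENT FORMULA

Claude

*Autonomous unpublished manuscript*

Any nonnegative quadratic variance estimator for survey totals can be reproduced by replicate weights, but the general constructions may give negative weights unless the replicates are shrunk toward the full sample. We prove that no shrinkage is needed if the estimator does not exceed the customary with-replacement formula, whatever the sampling design. The constant 1 in this comparison cannot be raised. If the estimator has rank $d$ and is at most $1-\varepsilon$ times that formula, then $O(\varepsilon^{-6}d)$ replicates with positive weights reproduce it exactly. Under design-based conditions that require no density, these replicates give consistent variance estimators for sample quantiles, whereas unbounded shrinkage can destroy consistency. As a special case, every nonnegative definite matrix of norm at most 1 is the covariance matrix of a random vector in $[-1,1]^n$.

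*AMS 2020 subject classifications.* Primary 62D05; secondary 62G09, 52A40.

*Key words and phrases.* Balanced half-samples, Fay's method, generalized bootstrap, Gram matrix, replicate weights, sample quantiles.

**1. Introduction.** For two primary sampling units (psu's) per stratum, McCarthy's (1969) balanced half-samples have four useful properties. They reproduce the usual variance estimator of every total. Their number is of the order of its degrees of freedom. The replicate weights are nonnegative. Finally, no rescaling is involved, so a replicate differs from the estimate by about as much as the estimate differs from the parameter.

Shao and Wu (1992) proved that balanced repeated replication (BRR) consistently estimates the variance of a sample quantile in stratified random sampling. They also observed that small balanced sets were known only for special designs. Constructions are given by Gurney and Jewett (1975), Wu (1991) and Sitter (1993). Rao and Shao (1999) treat stratified multistage samples and fractional replicate weights. This work concerns the customary stratified variance formula.

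Unequal probability sampling, balanced sampling and calibration lead to other quadratic forms. Fay (1984, 1989) reproduced an arbitrary nonnegative form from its spectral decomposition [see also Kim and Wu (2013)]. The generalized bootstrap of Bertail and Combris (1997) and Beaumont and Patak (2012) does so in expectation. Both methods can give negative weights, in which case the replicate distribution function need not be monotone. The usual remedy is to shrink the replicates toward the full sample, by an amount that may grow with the sample size. Nonnegative weights are available for particular designs and formulas [e.g., Rao and Wu (1988) and Antal and Tillé (2011)], but we know of no general existence theorem.

The purpose of this paper is to show that McCarthy's four properties depend only on a matrix inequality. We first describe the setting.

The sample consists of $n$ psu's. A total is estimated by $\sum_i z_i$, where $z_i$ is the weighted total of the $i$th psu. Its variance is estimated by $z'\Gamma z$, where the nonnegative definite matrix $\Gamma$ depends on the sample but not on the study variable. Let $d\ge1$ be the rank of $\Gamma$. Divide the psu's into strata of sizes $n_h\ge1$ and define $\Omega$ by

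$$z'\Omega z=\sum_{h:\,n_h\ge2}\frac{n_h}{n_h-1}\sum_{i\in h}(z_i-\bar z_h)^2+\sum_{h:\,n_h=1}\ \sum_{i\in h}z_i^2, \tag{1.1}$$

where $\bar z_h$ is the stratum mean. If all $n_h\ge2$, this is the with-replacement formula. Any partition may be used, and the partition into single units gives $\Omega=I$. We write $A\le B$ when $B-A$ is nonnegative definite, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Note that $\Omega_{ii}=1$ and $\Omega\le2I$.

Our basic assumption is $\Gamma\le\Omega$. With $\pi_i$ denoting inclusion probabilities, it holds for the following estimators:

(a) the Hájek-type estimator $\sum_h n_h(n_h-1)^{-1}\min_B\sum_{i\in h}(1-\pi_i)(z_i-B)^2$, which includes the one for stratified random sampling;

(b) the estimator $\sum_i(1-\pi_i)z_i^2$ for Poisson sampling;

(c) any residual form $\min_B(z-XB)'\Gamma_0(z-XB)$ with $0\le\Gamma_0\le\Omega$, however many auxiliary variables $X$ contains.

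Up to a degrees-of-freedom factor, forms of type (c) are used for balanced samples [Deville and Tillé (2005)].

A *replicate* is a vector $\delta\in\mathbb R^n$. It multiplies the survey weights in the $i$th psu by $1+\delta_i$. We call $\delta_1,\dots,\delta_m$ *balanced for $\Gamma$ with scale $\lambda>0$* if

$$\sum_{r=1}^m\delta_r=0\quad\text{and}\quad\frac1m\sum_{r=1}^m\delta_r\delta_r'=\lambda\Gamma. \tag{1.2}$$

If $\hat\theta_r$ is the estimator $\hat\theta$ recomputed with the $r$th set of weights, the BRR variance estimator is

$$v_R=\frac1{\lambda m}\sum_{r=1}^m(\hat\theta_r-\hat\theta)^2. \tag{1.3}$$

For a total, $v_R=z'\Gamma z$. McCarthy's method has $n_h=2$, $\Gamma=\Omega$, $\delta_{ri}=\pm1$ and $\lambda=1$.

In Section 2 we prove that every $\Gamma\le\Omega$ is the covariance matrix of nonnegative weight factors with mean 1 (Theorem 2.1). In Section 3 we assume $\Gamma\le(1-\varepsilon)\Omega$ and obtain (1.2) with $\lambda=1$, positive weights and $m=O(\varepsilon^{-6}d)$ (Theorem 3.1). Section 4 proves consistency of $v_R$ for sample quantiles, and Section 5 shows that consistency can fail when $\lambda\to0$. As in Fay's method, our replicates use fractional weights and are not subsamples. The results are existence theorems, and the constant in Theorem 3.1 is not meant for numerical use.

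The closest mathematical result is due to Ball and Prodromou (2009). They proved that every central section of the cube $[-1,1]^n$ carries a probability measure whose second moment matrix *dominates* the identity on that section. Replication requires equality, one-sided constraints, control of higher moments and a small equally weighted support.

For quantiles we consider a sequence of finite populations and designs indexed by $k\to\infty$, and suppress $k$. Let $F$ be the population distribution function, $0<p<1$ and $\theta=F^{-1}(p)=\inf\{x:F(x)\ge p\}$. Let $\nu$ be the expected number of sampled psu's. The $i$th psu contains observations $y_{ij}$ with weights $w_{ij}>0$, already divided by the population size. For an interval $J$, put $\hat G(J)=\sum_{i,j}w_{ij}I_{(y_{ij}\in J)}$, and let $F(J)$ be the population proportion in $J$. The sample quantile is $\hat\theta=\hat F^{-1}(p)$, where $\hat F(x)=\hat G((-\infty,x])/\hat G(\mathbb R)$.

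The following conditions are used only in Sections 4 and 5. The positive constants $b,b_1,\dots,b_4$ do not depend on $k$.

CONDITION 1. $\nu\to\infty$, and there are numbers $f=f_k\in[b_1,b_2]$ such that

$$\nu^{1/2}[F(\theta+t\nu^{-1/2})-p]-ft\to0\quad\text{for every real }t.$$

Also, $|F(\theta+x)-p|\ge b_1|x|$ for $\nu^{-1/2}\le|x|\le b$ and all large $k$.

CONDITION 2. $\max_i\sum_jw_{ij}=O_p(\nu^{-1})$, and for every bounded or unbounded interval $J$,

$$E[\hat G(J)-F(J)]^2\le b_3F(J)/\nu.$$

CONDITION 3. $\|\Gamma\|\le b_4$ for all samples.

Condition 1 allows ties, such as those caused by rounding to a grid of mesh $o(\nu^{-1/2})$. Condition 2 holds, for example, for Horvitz–Thompson weights in a single-stage design with $\pi_{ij}\le\pi_i\pi_j$ for $i\ne j$ and all $\pi_i$ at least a fixed multiple of their average. Condition 3 follows from $\Gamma\le\Omega$.

**2. Existence of nonnegative replicate weights.** In this section and the next, the sample is fixed.

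THEOREM 2.1. *Let $0\le\varepsilon<1$ and $0\le\Gamma\le(1-\varepsilon)\Omega$. There is a bounded random vector $\delta$ such that*

$$\delta_i\ge-1\ \text{ for all }i,\qquad E\delta=0,\qquad E\delta\delta'=\Gamma, \tag{2.1}$$

*and $\delta_i\le1$ in every stratum of size 1. If $\varepsilon>0$, it can be chosen so that, in addition,*

$$E\exp(z'\delta)\le\exp\{z'\Gamma z/(2\varepsilon)\}\quad\text{for all }z\in\mathbb R^n. \tag{2.2}$$

REMARKS.

1. The bound $\Omega$ cannot in general be replaced by $c\Omega$ with $c>1$. Suppose that units 1 and 2 form a stratum and that (2.1) holds with $\Gamma=c\Omega$. Then $\delta_1+\delta_2=0$, so $|\delta_1|\le1$ and $c=E\delta_1^2\le1$. Thus McCarthy's design is an extreme case. We do not claim that $\Gamma\le\Omega$ is necessary for an individual $\Gamma$.

2. A bound on the diagonal of $\Gamma$ is not enough, even with a fixed amount of shrinkage. Let the rows of $V$ form a $1/2$-net of the unit sphere in $\mathbb R^d$, and let $\Gamma=VV'$. A vector with mean 0 and covariance $\lambda\Gamma$ has the form $Vu$ with $E|u|^2=\lambda d$. Nonnegative weights force $|u|\le2$, so $\lambda\le4/d$. Compare Kashin and Szarek (2003).

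3. By Carathéodory's theorem, (2.1) can be achieved with at most $(d+1)(d+2)/2$ support points. These form an exact replication scheme with $\lambda=1$ if their probabilities replace $1/m$ in (1.3).

We begin by removing strata of size 1. Give each such unit $i$ a fictitious partner $i^*$, and let $T$ extend $x\in\mathbb R^n$ by $x_{i^*}=-x_i$. Then $T\Omega T'$ is the matrix (1.1) for the enlarged strata, and $T\Gamma T'\le(1-\varepsilon)T\Omega T'$. A solution for $T\Gamma T'$ satisfies $\delta_i=-\delta_{i^*}\le1$, and its original coordinates solve the problem for $\Gamma$. So we may assume that all $n_h\ge2$.

Write $\Gamma=(1-\varepsilon)VV'$, where $V$ is $n\times d$ of rank $d$ and has rows $v_i'$. Since $VV'\le\Omega$, the coordinates of any vector $Vu$ sum to 0 in each stratum. Hence

$$K=\{u\in\mathbb R^d:\ v_i'u\ge-1\text{ for all }i\}$$

is a compact polytope containing 0. Call $i$ *active* at $u$ if $v_i'u=-1$, and let $N(u)$ be the number of active indices. This is the number of psu's deleted by the replicate $Vu$.

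LEMMA 2.1. *For every $u\in K$, $N(u)\le|u|^2$.*

PROOF. Let $x=Vu$ and let $\Lambda$ be diagonal with entries $n_h/(n_h-1)$ in stratum $h$. Since $VV'\le\Omega\le\Lambda$, we have $\|\Lambda^{-1/2}V\|\le1$, and so

$$\sum_h\frac{n_h-1}{n_h}\sum_{i\in h}x_i^2\le|u|^2.$$

Suppose that stratum $h$ has $a\ge1$ active indices. Its other coordinates sum to $a$. Thus $a<n_h$ and

$$\sum_{i\in h}x_i^2\ge a+\frac{a^2}{n_h-a}=\frac{an_h}{n_h-a}\ge\frac{an_h}{n_h-1}.$$

Summing over strata gives the result. □

Put $M=(1-\varepsilon)/\varepsilon$, with $M=\infty$ if $\varepsilon=0$. Let $\mathcal M$ be the class of distributions on $K$ with mean 0 and

$$E\exp(z'u)\le\exp(M|z|^2/2)\quad\text{for all }z\in\mathbb R^d. \tag{2.3}$$

Here and below, restrictions involving $M$ are void when $M=\infty$.

LEMMA 2.2. *For every symmetric $d\times d$ matrix $A$, there is a distribution in $\mathcal M$ with $E(u'Au)\ge(1-\varepsilon)\operatorname{tr}A$.*

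The proof uses a random walk that keeps each constraint active once it has been reached. This device is familiar from the cube method of Deville and Tillé (2004) and from discrepancy theory [Lovett and Meka (2015)]. Here the walk is allowed one more eigenvector of $A$ in each phase.

PROOF. If $A$ has no positive eigenvalue, take $u=0$. Otherwise let $a_1\ge\dots\ge a_l>0$ be its positive eigenvalues, and put $a_{l+1}=0$. Let $E_j$ be the span of orthonormal eigenvectors for $a_1,\dots,a_j$.

The state of the walk is a pair $(u,Q)$ with $u\in K$ and $0\le Q\le MI$, starting from $(0,0)$. Let $H(Q)$ be the kernel of $MI-Q$, with $H(Q)=\{0\}$ if $M=\infty$. There are $l$ phases. In phase $j$ the following step is repeated as long as

$$N(u)+\dim H(Q)<j. \tag{2.4}$$

Choose a unit vector $e\in E_j$ orthogonal to $H(Q)$ and to every active $v_i$. This is possible by (2.4). Let $s$ be the largest number such that

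$$u+se\in K,\qquad u-se\in K,\qquad Q+s^2ee'\le MI.$$

Move to $(u+se,\,Q+s^2ee')$ or $(u-se,\,Q+s^2ee')$, each with probability $1/2$.

The step length $s$ is bounded because $K$ is bounded. It is positive because the inactive constraints are strict and $MI-Q$ is positive definite on $H(Q)^\perp$. Active indices stay active, and $H(Q)$ can only grow. By the maximality of $s$, either $H(Q)$ gains a dimension or at least one of the two moves makes a new index active. The left side of (2.4) therefore never decreases, and it increases with conditional probability at least $1/2$ at each step. It follows that the total number of steps has finite expectation.

Let $(u_j,Q_j)$ be the state at the end of phase $j$, and $Q_0=0$. Along the walk, $u$ and $uu'-Q$ are martingales with bounded increments. Optional stopping gives

$$Eu_j=0,\qquad Eu_ju_j'=EQ_j. \tag{2.5}$$

Since $\cosh x\le\exp(x^2/2)$, the process $\exp(z'u-z'Qz/2)$ is a nonnegative supermartingale. Together with $Q_l\le MI$, this gives (2.3) for $u_l$. Hence the distribution of $u_l$ is in $\mathcal M$.

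When phase $j$ ends, (2.4) fails. By Lemma 2.1,

$$j\le N(u_j)+\dim H(Q_j)\le|u_j|^2+M^{-1}\operatorname{tr}Q_j.$$

Take expectations and use (2.5) and $1+M^{-1}=(1-\varepsilon)^{-1}$ to obtain

$$E\operatorname{tr}Q_j\ge(1-\varepsilon)j. \tag{2.6}$$

Every direction used in phase $j$ has $e'Ae\ge a_j$. Therefore, by (2.5), summation by parts and (2.6),

$$\begin{aligned}
E(u_l'Au_l)&=E\operatorname{tr}(AQ_l)\ge\sum_{j=1}^la_jE\operatorname{tr}(Q_j-Q_{j-1})=\sum_{j=1}^l(a_j-a_{j+1})E\operatorname{tr}Q_j\\
&\ge(1-\varepsilon)\sum_{j=1}^l(a_j-a_{j+1})j=(1-\varepsilon)\sum_{j=1}^la_j\ge(1-\varepsilon)\operatorname{tr}A.\qquad\square
\end{aligned}$$

PROOF OF THEOREM 2.1. The class $\mathcal M$ is convex and weakly compact, so its covariance matrices form a compact convex set. If $(1-\varepsilon)I$ were outside this set, strict separation would give a symmetric $A$ with $E(u'Au)<(1-\varepsilon)\operatorname{tr}A$ throughout $\mathcal M$. This contradicts Lemma 2.2. Hence some distribution in $\mathcal M$ has $Euu'=(1-\varepsilon)I$. The vector $\delta=Vu$ satisfies (2.1), and (2.2) follows from (2.3) because $MVV'=\Gamma/\varepsilon$. □

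Taking all strata of size 1 gives the following result.

COROLLARY 2.1. *Every matrix $\Gamma$ with $0\le\Gamma\le I$ is the covariance matrix of a random vector in $[-1,1]^n$ with mean 0.*

Thus $\Gamma$ is the Gram matrix of functions on $(0,1)$ bounded by 1, and $\Gamma=I$ shows that this bound is the best possible. The question of representing matrices of bounded norm by uniformly bounded functions goes back to Olevskii (1975); see Kashin and Szarek (2003) and Kashin (2022). This special case can also be obtained by applying the theorem of Ball and Prodromou (2009) to the positive eigenspace of $A$ and then using the separation argument above.

**3. Balanced sets of linear size.** Independent draws from the distribution in Theorem 2.1 are only approximately balanced. We now show that small changes to the draws make the balance exact.

THEOREM 3.1. *There is an absolute constant $C$ with the following property. Let $0<\varepsilon<1$, let $0\le\Gamma\le(1-\varepsilon)\Omega$ have rank $d$, and let $m\ge C\varepsilon^{-6}d$. Then there are random vectors $\delta_1,\dots,\delta_m$ that, with probability 1, are balanced for $\Gamma$ with $\lambda=1$ and satisfy*

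$$1+\delta_{ri}\ge\varepsilon/8\quad\text{for all }r\text{ and }i. \tag{3.1}$$

*Moreover,*

$$E(z'\delta_r)^4\le C\varepsilon^{-2}(z'\Gamma z)^2\quad\text{for all }r\text{ and }z. \tag{3.2}$$

REMARKS.

1. Condition (1.2) requires $m\ge d+1$. The order of $m$ is therefore optimal for fixed $\varepsilon$. We do not know whether linear size is always possible at $\varepsilon=0$.

2. Applying the theorem to $\lambda\Gamma$ gives balanced sets with scale $\lambda$. If $\Gamma\le\Omega$, any fixed $\lambda<1$ is attainable with $m=O(d)$. For an arbitrary nonnegative definite $\Gamma$, take $\Omega=I$ and $\lambda=(1-\varepsilon)/\|\Gamma\|$.

3. If $\Gamma x=0$, then (1.2) gives $\delta_r'x=0$ for all $r$. In example (c) of Section 1, every replicate thus preserves the estimated totals of all the auxiliary variables, with positive weights.

The corrections are supplied by the next lemma. It uses the squared cosine density, which minimizes Fisher information on an interval [see Bickel (1981)]. Densities with controlled Fisher information have also been used in discrepancy theory, for example by Akbas and Sra (2026).

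LEMMA 3.1. *There is an absolute constant $c\ge1$ with the following property. Let $V$ be $n\times d$ with $V'V\le2I$, let $m\ge cd$, and let $S\subset\mathbb R^m$ be a subspace of codimension at most $d+1$. Then there is a random $m\times d$ matrix $Z$ with columns in $S$ such that*

$$\tfrac12I\le m^{-1}Z'Z\le I,\qquad\max_{r,i}|(ZV')_{ri}|\le c,$$

*and $E(Zz)_r^4\le c|z|^4$ for all $r$ and all $z\in\mathbb R^d$.*

PROOF. Let $\mathcal G$ be the space of $m\times d$ matrices with columns in $S$, with the Frobenius inner product. Write the entries of $GV'$ as $\langle l_\alpha,G\rangle$ with $l_\alpha\in\mathcal G$, omitting any $l_\alpha$ that is 0. The assumption on $V$ gives $\sum_\alpha l_\alpha\otimes l_\alpha\le2I$. Let $G$ have density

$$\varphi(G)\propto\exp(-|G|^2/2)\prod_\alpha\cos^2\big(\langle l_\alpha,G\rangle/10\big)$$

on the set where all $|\langle l_\alpha,G\rangle|<5\pi$. By symmetry, $EG=0$.

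Both $\varphi$ and its gradient vanish on the boundary of this set. Integration by parts shows that the Fisher information matrix for location is

$$\mathcal I=E[-\nabla^2\log\varphi]=I+\frac1{50}\sum_\alpha E\sec^2\big(\langle l_\alpha,G\rangle/10\big)\,l_\alpha\otimes l_\alpha.$$

The density of $\langle l_\alpha,G\rangle$ on $(-5\pi,5\pi)$ has the form $g(x)\cos^2(x/10)$. The function $g$ is even, and it is log-concave because marginals of log-concave functions are log-concave [Prékopa (1973)]. Both factors decrease in $|x|$. Chebyshev's integral inequality on this interval gives

$$1=\int g(x)\cos^2(x/10)\,dx\ge\frac12\int g(x)\,dx=\frac12E\sec^2\big(\langle l_\alpha,G\rangle/10\big).$$

Hence $\mathcal I\le1.08I$, and the Cramér–Rao inequality yields $\operatorname{Cov}(G)\ge0.92I$.

A distribution with a log-concave density relative to the standard normal distribution is the image of the latter under a 1-Lipschitz map [Caffarelli (2000)]. Consequently, every 1-Lipschitz function $\psi$ satisfies

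$$\operatorname{Var}\psi(G)\le1,\qquad P\{|\psi(G)-E\psi(G)|>x\}\le2e^{-x^2/2}. \tag{3.3}$$

For a unit vector $z$, it follows that $0.92\dim S\le E|Gz|^2\le\dim S$ and $\operatorname{Var}|Gz|\le1$. If $c$ is large, then

$$0.95m^{1/2}\le E|Gz|\le m^{1/2}.$$

Take a $1/50$-net of the unit sphere in $\mathbb R^d$ with at most $101^d$ points. Apply (3.3) with $x=0.03m^{1/2}$ at each point. For large $c$, with probability at least $1/2$ we have $0.92\le m^{-1/2}|Gz|\le1.03$ throughout the net. In that case all singular values of $m^{-1/2}G$ lie in $[0.89,1.06]$.

Let $Z$ have the distribution of $G/1.06$ conditioned on this last event. The first two assertions hold for $c\ge5\pi$. The third follows from (3.3) applied to $(Gz)_r$, since the conditioning at most doubles a fourth moment. □

PROOF OF THEOREM 3.1. Now write $\Gamma=VV'$ with $V$ of size $n\times d$. Then $V'V\le2I$, and the rows of $V$ have length at most 1. Put $\beta=1-\varepsilon/4$, so that $\beta^{-2}\Gamma\le(1-\varepsilon/2)\Omega$. Apply Theorem 2.1 to $\beta^{-2}\Gamma$ and multiply the resulting vector by $\beta$. It can then be written as $V\xi$, where

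$$E\xi=0,\qquad E\xi\xi'=I,\qquad(V\xi)_i\ge-\beta,\qquad E\exp(z'\xi)\le\exp(|z|^2/\varepsilon).$$

Let $\xi_1,\dots,\xi_m$ be independent copies of $\xi$, with mean $\bar\xi$. Put $\eta=(\varepsilon/56c)^2$, where $c$ is from Lemma 3.1.

We use the standard bound for a matrix with independent, centered, isotropic, subgaussian rows [Vershynin (2018), Theorem 4.6.1]. In the present case it states that, with probability at least $1-2e^{-t^2}$, all singular values of the matrix with rows $\xi_r'$ are within $C_0\varepsilon^{-1}(d^{1/2}+t)$ of $m^{1/2}$, where $C_0$ is absolute. Also $E|\bar\xi|^2=d/m$. Thus, if $C$ is large, the event

$$\Big\|m^{-1}\sum_r\xi_r\xi_r'-I\Big\|\le\eta,\qquad|\bar\xi|\le\eta$$

has probability at least $1/2$. Condition on it, and let $U_0$ have rows $(1+\eta)^{-1/2}(\xi_r-\bar\xi)'$. The columns of $U_0$ sum to 0, the entries of $U_0V'$ are at least $-\beta-\eta$, and

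$$0\le I-m^{-1}U_0'U_0\le3\eta I.$$

Furthermore, $E(U_0z)_r^4\le C_1\varepsilon^{-2}|z|^4$ for an absolute constant $C_1$.

Put $\rho_j=3\eta2^{-j}$. Suppose that $U_j$ has column sums 0 and that $R_j=I-m^{-1}U_j'U_j$ satisfies $0\le R_j\le\rho_jI$. Given $U_j$, apply Lemma 3.1 to $\rho_j^{-1/2}VR_j^{1/2}$, with $S$ the orthogonal complement of the constant vector and the columns of $U_j$. Call the resulting matrix $Z_j$, and set

$$U_{j+1}=U_j+Z_jR_j^{1/2}.$$

The column sums remain 0. Since $U_j'Z_j=0$,

$$R_{j+1}=R_j^{1/2}(I-m^{-1}Z_j'Z_j)R_j^{1/2},$$

so that $0\le R_{j+1}\le R_j/2\le\rho_{j+1}I$. Each entry of $(U_{j+1}-U_j)V'$ is at most $c\rho_j^{1/2}$ in absolute value.

We have $\|U_{j+1}-U_j\|\le(m\rho_j)^{1/2}$ and $\sum_j\rho_j^{1/2}\le6\eta^{1/2}$. Hence $U_j$ converges to a matrix $U$ with column sums 0 and $U'U=mI$. Let $\delta_r'$ be the rows of $UV'$. Then (1.2) holds with $\lambda=1$, and

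$$1+\delta_{ri}\ge\varepsilon/4-\eta-6c\eta^{1/2}\ge\varepsilon/8.$$

Finally, Minkowski's inequality and Fatou's lemma give

$$[E(Uz)_r^4]^{1/4}\le\big(C_1^{1/4}\varepsilon^{-1/2}+6c^{1/4}\eta^{1/2}\big)|z|.$$

Replacing $z$ by $V'z$ proves (3.2). □

**4. Consistency for sample quantiles.** Let $P_*$ and $E_*$ refer to the construction of the replicates, given the sample. The number $m$ may depend on the sample. We assume that, for a constant $\kappa$,

$$\delta_{ri}>-1\quad\text{and}\quad E_*(z'\delta_r)^4\le\kappa(\lambda z'\Gamma z)^2\quad\text{for all }r,\ i\text{ and }z. \tag{4.1}$$

Define

$$z_i(x)=\sum_jw_{ij}[I_{(y_{ij}\le x)}-p],\qquad D(x)=\sum_iz_i(x),\qquad q=z(\theta)'\Gamma z(\theta).$$

Thus $q$ is the given variance estimator applied to the total $D(\theta)$. The linearization variance estimator of $\hat\theta$ would be $q/f^2$ if $\theta$ and $f$ were known.

THEOREM 4.1. *Assume Conditions 1–3. Suppose that the replicates are balanced for $\Gamma$ with a fixed scale $\lambda>0$, that (4.1) holds, and that $m=o_p(\nu^2)$. Then*

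$$v_R=q/f^2+o_p(\nu^{-1}). \tag{4.2}$$

REMARKS.

1. Theorem 3.1 provides such replicates with $m=O(d)=O_p(\nu)$. One may take any fixed $\lambda<1/b_4$ in general, any fixed $\lambda<1$ if $\Gamma\le\Omega$, and $\lambda=1$ if $\Gamma\le(1-\varepsilon)\Omega$ for a fixed $\varepsilon>0$.

2. The construction uses only $\Gamma$ and the strata. The same weights therefore serve for each study variable and each $p$ that satisfy the conditions. No assumption on the tails of $F$ is made.

Put $D_r(x)=D(x)+\delta_r'z(x)$. Since the weights are positive,

$$\hat\theta\le x\iff D(x)\ge0,\qquad\hat\theta_r\le x\iff D_r(x)\ge0. \tag{4.3}$$

With $W=\max_i\sum_jw_{ij}$, Condition 2 gives

$$\sup_x|z(x)|^2\le W\hat G(\mathbb R)=O_p(\nu^{-1}),\qquad E[D(x)-F(x)+p]^2\le4b_3/\nu. \tag{4.4}$$

As in Shao and Wu (1992), we combine a Bahadur-type representation, obtained by the method of Ghosh (1971), with a moment bound.

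LEMMA 4.1. *Under Conditions 1 and 2,*

$$\hat\theta-\theta=-D(\theta)/f+o_p(\nu^{-1/2})=O_p(\nu^{-1/2}). \tag{4.5}$$

*Under the conditions of Theorem 4.1, if $r$ is drawn uniformly from $\{1,\dots,m\}$, then*

$$\hat\theta_r-\hat\theta=-\delta_r'z(\theta)/f+o_p(\nu^{-1/2}). \tag{4.6}$$

PROOF. Fix $t$, put $x=\theta+t\nu^{-1/2}$, and let $J$ be the interval between $\theta$ and $x$, open on the left and closed on the right. Condition 1 gives $F(J)=O(\nu^{-1/2})$. Condition 2 then gives $\hat G(J)-F(J)=O_p(\nu^{-3/4})$. Hence

$$\nu^{1/2}D(x)=\nu^{1/2}D(\theta)+ft+o_p(1). \tag{4.7}$$

By (4.4) and Condition 1 at $t=0$, the variable $Y=-\nu^{1/2}D(\theta)/f$ is $O_p(1)$. Put $Y_1=\nu^{1/2}(\hat\theta-\theta)$. From (4.3) and (4.7), for every $t$ and every $a>0$,

$$P\{Y_1\le t,\ Y\ge t+a\}+P\{Y_1>t,\ Y\le t-a\}\to0.$$

Applying this on a finite grid that covers a large bounded interval gives $Y_1-Y=o_p(1)$. This proves (4.5).

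For a uniform index $r$, balance and Condition 3 give

$$E_*\{\delta_r'[z(x)-z(\theta)]\}^2\le\lambda b_4|z(x)-z(\theta)|^2\le\lambda b_4W\hat G(J)=o_p(\nu^{-1}),$$

and similarly $E_*[\delta_r'z(\theta)]^2=O_p(\nu^{-1})$. Thus (4.7) holds for $D_r$, and $\nu^{1/2}D_r(\theta)=O_p(1)$. The same argument yields $\hat\theta_r-\theta=-D_r(\theta)/f+o_p(\nu^{-1/2})$. Subtracting (4.5) gives (4.6). □

PROOF OF THEOREM 4.1. Put

$$T_r=\nu^{1/2}(\hat\theta_r-\hat\theta),\qquad S_r=-\nu^{1/2}\delta_r'z(\theta)/f.$$

Then $m^{-1}\sum_rT_r^2=\lambda\nu v_R$. By balance, $m^{-1}\sum_rS_r^2=\lambda\nu q/f^2=O_p(1)$. It is therefore enough to prove

$$m^{-1}\sum_r(T_r-S_r)^2=o_p(1). \tag{4.8}$$

Let $x_j=2^j\nu^{-1/2}$, and let $j_1$ be the largest integer with $x_{j_1}\le b$. For $B>0$ and an integer $j_0\ge0$, let $\mathcal A$ be the set of samples for which

$$\nu\sup_x|z(x)|^2\le B,\qquad\nu^{1/2}|\hat\theta-\theta|\le B,$$

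and

$$D(\theta+x_j)\ge b_1x_j/2,\qquad D(\theta-x_j)\le-b_1x_j/2\qquad(j_0\le j\le j_1).$$

By Condition 1, (4.4) and Chebyshev's inequality, the last pair of inequalities fails for a given $j$ with probability at most $32b_3b_1^{-2}4^{-j}$. So, given $\alpha>0$, we can fix $B$ and $j_0$ such that $P(\mathcal A)\ge1-\alpha$ for large $k$. Below, $C$ denotes constants that do not depend on $k$.

On $\mathcal A$, (4.1), (4.3) and Markov's inequality give, for every $r$,

$$P_*\{|\hat\theta_r-\theta|>x_j\}\le\frac{2\kappa(\lambda b_4B/\nu)^2}{(b_1x_j/2)^4}\le C16^{-j}\qquad(j_0\le j\le j_1). \tag{4.9}$$

Let $\tilde T_r=T_rI_{(|\hat\theta_r-\theta|\le x_{j_1})}$. Since $x_{j_1}>b/2$, it follows that on $\mathcal A$

$$P_*\{\tilde T_r\ne T_r\text{ for some }r\}\le Cm/\nu^2=o_p(1). \tag{4.10}$$

On $\mathcal A$ we also have $E_*|\tilde T_r|^3\le C+C\sum_j8^j16^{-j}\le C$ by (4.9), and $E_*S_r^4\le C$ by (4.1).

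For a uniform index $r$, the variables $(\tilde T_r-S_r)^2I_{\mathcal A}$ are thus uniformly integrable. They tend to 0 in probability by (4.6) and (4.10). Hence

$$E\Big[I_{\mathcal A}\,m^{-1}\sum_r(\tilde T_r-S_r)^2\Big]\to0.$$

Together with (4.10), and because $\alpha$ is arbitrary, this proves (4.8). □

Inference for the quantile is now reduced to inference for one total.

COROLLARY 4.1. *Assume the conditions of Theorem 4.1. Suppose that there are constants $\sigma=\sigma_k$, with $\nu\sigma^2$ bounded away from 0, such that $D(\theta)/\sigma\to_dN(0,1)$ and $q/\sigma^2\to_p1$. Then*

$$f^2v_R/\sigma^2\to_p1\quad\text{and}\quad(\hat\theta-\theta)/v_R^{1/2}\to_dN(0,1).$$

PROOF. Combine (4.2), (4.5) and Slutsky's theorem. □

**5. The effect of shrinkage.** Positive weights can always be obtained by making $\lambda$ small. For example, normal replicates with covariance $\lambda\Omega$ in one stratum have a smallest coordinate near $-(2\lambda\log n)^{1/2}$, so they call for $\lambda=O(1/\log n)$. The next result shows that Theorem 4.1 fails if $\lambda\to0$ at any rate, even for the simplest design.

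THEOREM 5.1. *Let $n\to\infty$ and $\lambda\to0$ be nonrandom sequences. Consider simple random sampling of $n$ units with replacement, with one stratum and $\Gamma=\Omega$. There are populations for which Conditions 1–3 hold with $f=1$ and*

$$n^{1/2}(\hat\theta-\theta)\to_dN(0,p(1-p)),\qquad nq\to_pp(1-p),$$

*but $nv_R\to_p0$ for all replicates satisfying (4.1).*

PROOF. Let $N$ be the integer part of $n^{1/2}\min(\lambda^{-1/4},n^{1/4})$, and let the population take the values $1/N,2/N,\dots,1$ equally often. Then $|F(x)-x|\le1/N=o(n^{-1/2})$ on $[0,1]$. Conditions 1–3 follow, with $\nu=n$ and $f=1$. The first two limits follow from (4.5), the central limit theorem and the law of large numbers.

Fix $0<\eta<1$. Let $\mathcal A$ be the event that every population value has sample proportion at least $1/(2N)$ and that $|D(j/N)|\ge\eta/N$ for $j=0,\dots,N$. By Chernoff's bound, the first requirement fails with probability at most $N\exp\{-n/(8N)\}$, which tends to 0.

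For the second requirement, consider an integer $l$ with $|l-np|<\eta n/N$. The function $g_l(x)=\binom nlx^l(1-x)^{n-l}$ is unimodal on $[0,1]$, has integral $1/(n+1)$, and has maximum $O(n^{-1/2})$. Hence

$$\sum_{j=0}^Ng_l(j/N)\le N/(n+1)+O(n^{-1/2})\le CN/n.$$

There are at most $2\eta n/N+1$ such integers. Thus $\limsup P(\mathcal A^c)\le2C\eta$, with $C$ independent of $\eta$.

On $\mathcal A$, for $j\ge0$ and arguments in $[0,1]$,

$$D\Big(\hat\theta+\frac jN\Big)\ge\frac{\eta+j/2}N,\qquad D\Big(\hat\theta-\frac{j+1}N\Big)\le-\frac{\eta+j/2}N.$$

Since $z(x)'\Gamma z(x)\le2/n$, (4.1) and (4.3) imply

$$P_*\{|\hat\theta_r-\hat\theta|>j/N\}\le\frac{8\kappa\lambda^2N^4}{n^2(\eta+j/2)^4}.$$

The variable $N|\hat\theta_r-\hat\theta|$ is an integer, so on $\mathcal A$

$$nE_*v_R\le\frac{8\kappa\lambda N^2}n\sum_{j\ge0}\frac{2j+1}{(\eta+j/2)^4}=O(\lambda^{1/2}).$$

Let $k\to\infty$ and then $\eta\to0$ to obtain $nv_R\to_p0$. □
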